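# The Optimal Convergence Exponent of Quantized Federated Learning under Transmission Outage for Generic Smooth Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

In wireless federated learning (FL) with a per-round deadline, finer quantization makes transmission outage more likely. Existing designs balance the two by optimizing a convergence bound for one chosen algorithm. This paper determines the best balance over all algorithms, quantizers and adaptive resource allocations. We assume a memoryless digital uplink, a perfect downlink, and clients that keep state and can evaluate their local gradients.

Take any smooth, possibly non-convex local losses whose average grows superlinearly. For almost every linear perturbation of these losses, the best mean squared gradient norm after $M$ rounds is $e^{-\Lambda M+o(M)}$. For frequency division access,

$$\Lambda=\min_{\alpha}\ \max_{\text{allocations}}\ \sum_{i}-\ln\big(q_i+(1-q_i)4^{-\alpha_iB_i}\big).$$

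Here $q_i$ is the outage probability of client $i$, $B_i$ is its number of bits per parameter, and $\alpha$ ranges over probability vectors. The exponent depends on neither the conditioning nor the data heterogeneity, and one algorithm attains it. For Polyak–Łojasiewicz losses, with sufficiently many comparably weighted clients and a sufficiently large model, nearly the same exponent holds from the first round and without perturbation.

**Keywords**: Federated learning, transmission outage, quantization, convergence exponent, effective capacity, resource allocation.

## 1 Introduction

A wireless FL client must fit its update into a packet before a deadline, often without knowing its channel. A short packet has a large quantization error (QE). A long packet is likely to suffer transmission outage (TO). The clients also compete for bandwidth.

Wang, Xu, Shi and Chang [1] analyzed this coupling for FedAvg. Their bound has an error floor that disappears when all clients have the same TO probability. Their scheme, FedTOE, therefore fixes a common TO probability and minimizes the QE. They leave open the joint optimization of outage, quantization and bandwidth, and the treatment of imperfect channel knowledge and finite blocklength.

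Behind these questions lies a more basic one: *how fast can any method learn over such an uplink, and which allocation achieves that speed?* We answer it at the level of the convergence exponent.

### 1.1 Related Works

Resource allocation for FL over unreliable links is usually derived from an upper bound for a specific algorithm [1–5]. Such a bound does not show what other algorithms could achieve.

Converse results are available for reliable links. Tsitsiklis and Luo [6] showed that accuracy $\varepsilon$ in dimension $m$ needs order $m\log(1/\varepsilon)$ bits, and Korhonen and Alistarh [7] extended this to many machines. Tyurin [8] studies time complexity under bandwidth constraints. These results concern orders of growth. The closest exact result is that of Lin, Kostina and Hassibi [9]. For one worker, a strongly convex loss and a reliable link of $R$ bits per parameter, their quantized gradient descent contracts by the larger of $2^{-R}$ and the unquantized factor as $m\to\infty$.

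For a single link, $\Lambda$ reduces to a scaled effective capacity [10]. The expression $q+(1-q)4^{-B}$ also appears in the data-rate theorem for control over erasure links [11].

Our proofs use several earlier ideas:

- The converse adds a change of measure to the counting argument of [6, 7].
- The scheduler is related to the exponential rule and to large-deviations scheduling of queues [12, 13].
- Learning curvature at the server to remove the condition number is the idea of [14, 15].
- The finite-horizon scheme combines DIANA [16] with a random shape–gain quantizer [17].

### 1.2 Contributions

1. **An exact exponent.** On a memoryless digital uplink, no algorithm exceeds the exponent $\Lambda$ on a set of linear perturbations of positive measure (Theorem 1). For smooth losses with superlinear growth, one algorithm attains $\Lambda$ for almost every perturbation (Theorem 2 and Corollary 1). Convexity, continuous Hessians and bounded heterogeneity are not needed.

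2. **A finite-horizon guarantee.** For smooth Polyak–Łojasiewicz losses, small client weights and a large model, an exponent arbitrarily close to $\Lambda$ holds at every round, with a dimension-free prefactor (Theorem 3).

3. **An optimal allocation rule.** A backlog-driven rule selects bandwidth, bits and outage jointly. We evaluate $\Lambda$ explicitly for fixed allocations, for partial participation with identical links, and for many clients under log-normal shadowing.

**Synopsis:** Section 2 gives the model and Section 3 the main results. Section 4 describes the scheme and the allocation. Section 5 evaluates an example and Section 6 concludes. Longer proofs are in the appendices.

## 2 System model

### 2.1 Learning Problem

A server and $N$ clients seek a stationary point of

$$F(w)=\sum_{i=1}^Np_iF_i(w),\qquad w\in\mathbb R^m,$$

where $p_i>0$, $\sum_ip_i=1$, and client $i$ holds $F_i$. As in [1], the error is the expected squared gradient norm. For $v=(v_1,\dots,v_N)\in\mathbb R^{mN}$, the *perturbed losses* are

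$$F_i^v(w)=F_i(w)-\langle v_i,w\rangle,\qquad F^v=\sum_ip_iF_i^v .$$

"Almost every $v$" refers to Lebesgue measure.

### 2.2 Quantized Transmission with Outage

An *uplink* consists of a set $\mathcal U$ of actions and a law $P_u$ on $\{0,1,2,\dots\}^N$ for each $u\in\mathcal U$. When the server chooses $u$, a vector $s\sim P_u$ is drawn afresh, and client $i$ delivers $s_i$ bits. The server observes $s$.

The main example is the frequency division multiple access (FDMA) uplink of [1]. An action specifies bandwidths with $\sum_iW_i\le W_{\rm total}$ and integer packet lengths $mB_i\ge0$. Independently across clients, $s_i=0$ with probability

$$q_i=\Pr\Big\{\tau W_i\log_2\Big(1+\frac{\omega_ie^{\sigma Z}}{W_i}\Big)<mB_i\Big\},\qquad Z\sim\mathcal N(0,1),\tag{1}$$

and $s_i=mB_i$ otherwise. Here $\tau$ is the deadline and $\sigma=\sigma_{\rm dB}\ln(10)/10>0$ measures the shadowing. The constant $\omega_i$ is the median received power at full transmit power, divided by the noise density.

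The general definition also covers other memoryless settings. Finite blocklength with detected errors changes only the function $q_i$. With noisy channel estimates, an action is a rule that maps the current estimates to an allocation.

### 2.3 Admissible Algorithms

Each round has three steps.

- **(a) Broadcasting.** The server chooses an action and sends any message to all clients without error. Both may depend on everything it has received.
- **(b) Encoding.** Each client forms a bit string from its own loss and its history.
- **(c) Reception.** The server receives $s$ and the first $s_i$ bits of the string of each client $i$.

After $M$ rounds the server outputs $w_M$. Computation, memory and randomization are unrestricted. Local steps, error feedback, retransmission and arbitrary quantizers are therefore allowed. Analog aggregation and soft combining of failed packets are outside the model.

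## 3 Performance analysis

### 3.1 Assumptions

**Assumption 1.** There is $S<\infty$ such that $s_i\le S$ always. For each client $i$, some action has $P_u(s_i>0)>0$.

**Assumption 2.** Each $\nabla F_i$ is $L$-Lipschitz for a known $L$, and client $i$ can evaluate it exactly.

**Assumption 3.** $F(w)/\|w\|\to\infty$ as $\|w\|\to\infty$.

Assumption 3 holds for any lower-bounded loss plus positive weight decay. Proposition 1 shows that the bound $S$ costs nothing in the FDMA model.

### 3.2 Theoretical results

Let $\theta=(\ln4)/m$, and let $\Delta$ be the probability simplex in $\mathbb R^N$. Define

$$\psi(\alpha,u)=-\ln\mathbb E_{s\sim P_u}e^{-\theta\langle\alpha,s\rangle},\qquad \Psi(\alpha)=\sup_{u\in\mathcal U}\psi(\alpha,u),\qquad \Lambda=\inf_{\alpha\in\Delta}\Psi(\alpha).\tag{2}$$

Under Assumption 1, $\Psi$ is continuous and positive, so the infimum is attained and $0<\Lambda<\infty$. For FDMA,

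$$\psi(\alpha,u)=\sum_{i=1}^N-\ln\big(q_i+(1-q_i)4^{-\alpha_iB_i}\big).\tag{3}$$

**Theorem 1 (Converse).** *Fix any uplink, any differentiable losses $F_i$, and any admissible algorithm. The algorithm may know all the $F_i$, but only client $i$ knows $v_i$.*

*(a) For almost every $v$,*

$$\limsup_{M\to\infty}-\frac1M\ln\mathbb E\|\nabla F^v(w_M)\|^2\le\Lambda .$$

*(b) Let the $v_i$ be independent and uniform on the ball of radius $G$, and let $p_{\min}=\min_ip_i$. For every $M$,*

$$\mathbb E\|\nabla F^v(w_M)\|^2\ge\tfrac12(2N)^{-2/m}p_{\min}^2G^2e^{-\Lambda M}.$$

*Both statements remain true if the clients learn $s$ before encoding.*

*Proof:* See Appendix A. ∎

Call a stationary point of $F$ *regular* if every $\nabla F_i$ is differentiable there and the derivative of $\nabla F$ there is invertible.

**Theorem 2 (Achievability).** *Let Assumptions 1 and 2 hold. Suppose that $F(w)\to\infty$ as $\|w\|\to\infty$ and that every stationary point is regular. Then Algorithms 1 and 2 of Section 4 together give*

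$$\liminf_{M\to\infty}-\frac1M\ln\mathbb E\|\nabla F(w_M)\|^2\ge\Lambda .$$

*Proof:* See Appendix B. ∎

**Corollary 1 (Exact exponent).** *Under Assumptions 1–3, for almost every $v$, this scheme satisfies*

$$\mathbb E\|\nabla F^v(w_M)\|^2=e^{-\Lambda M+o(M)}.$$

*No admissible algorithm has a larger exponent on a set of $v$ of positive measure.*

*Proof:* We use three facts about a Lipschitz map from $\mathbb R^m$ to itself [18]. It is differentiable almost everywhere. It maps null sets to null sets. By the area formula, it maps the points with singular derivative to a null set.

Let $\mathcal E$ be the set of points where some $\nabla F_i$ is not differentiable or the derivative of $\nabla F$ is singular. By these facts, $\nabla F(\mathcal E)$ is null. A point $w$ is stationary for $F^v$ exactly when $\nabla F(w)=\sum_ip_iv_i$. Hence all stationary points of $F^v$ are regular for almost every $v$. Assumption 3 gives $F^v(w)\to\infty$. Now apply Theorems 1 and 2. ∎

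Three features of this result stand out.

- The exponent depends only on the uplink and the model size. Conditioning, heterogeneity and the weights $p_i$ affect only the $o(M)$ term.
- Unequal TO probabilities need not cause an error floor.
- The vector $\alpha$ describes which clients fall behind. A vertex of $\Delta$ represents one persistently unlucky client, while a spread-out $\alpha$ represents a shortage shared by many.

Theorem 2 has an instance-dependent start-up time. The next result removes it for large systems.

**Theorem 3 (Finite horizon).** *Let Assumptions 1 and 2 hold. Suppose that $F^*=\inf F$ is finite and that $\|\nabla F\|^2\ge2\mu(F-F^*)$ for a known $\mu\in(0,L]$. Suppose also that $\|\nabla F_i(w_0)\|\le G$ for all $i$, with $G$ known. Put $\kappa=L/\mu$, fix $\delta\in(0,0.1]$, and assume*

$$\sum_ip_i^2\le\frac{\delta^3}{8\kappa^3}.$$

*There is $m_0$, depending only on $\delta$, $\kappa$ and the uplink, such that for $m\ge m_0$ an admissible algorithm achieves*

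$$\mathbb E\|\nabla F(w_M)\|^2\le2\kappa G^2e^{-(1-8\delta)\Lambda M}\qquad\text{for every }M\ge0 .$$

*Proof:* See Appendix C. ∎

**Remark 1.** Take $F_i(w)=\frac\mu2\|w\|^2$ and $w_0=0$ in Theorem 1(b). The perturbed losses then belong to the class of Theorem 3. Its exponent is therefore minimax optimal to within the factor $1-8\delta$.

## 4 Wireless Resource Allocation

### 4.1 Proposed Scheme

An *upload of length $\ell$* transfers one $\ell$-bit message from every client, using as many rounds as necessary. Algorithm 1 carries out uploads. Algorithm 2 decides what they contain.

#### 4.1.1 Online scheduling

**Algorithm 1 (one upload of length $\ell\ge1$).** Set the backlogs to $x_i=\ell$. For $t=0,1,\dots$, while $\max_ix_i>0$:

1. Set $\eta_t=1/(S\sqrt{\ell+t})$ and $\alpha_i=e^{\eta_tx_i}/\sum_je^{\eta_tx_j}$.
2. Choose $u$ to maximize $\psi(\alpha,u)$, to within $\theta\eta_tS^2/8$.
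3. Each client offers its undelivered bits, followed by padding. Update $x\leftarrow x-s$, allowing negative entries.

For FDMA, Step 2 maximizes (3) jointly over bandwidths and packet lengths, and hence over the TO probabilities.

**Lemma 1.** *Under Assumption 1, let $T$ be the duration of this upload and put $c=S(1+\ln N)$. For every $0<\xi<\Lambda/\theta$,*

$$\mathbb E\,e^{(\Lambda-\theta\xi)T}\le\exp\Big\{\theta\Big[(1+\xi)\ell+S+\frac{c^2}{4\xi}\Big]\Big\}.\tag{4}$$

*Proof:* See Appendix B.1. ∎

#### 4.1.2 Model updating

To match the converse, each client can spend only $m+o(1)$ bits per halving of the gradient norm. Plain quantization of gradient differences along Newton steps is too costly, because the local gradients move by much more than the accuracy that a step attains. The server therefore also predicts each local gradient.

For an integer $D\ge1$, put $\rho_D=2^{-D}/D$. The upload $\mathrm{Send}_D(y,\{c_i\},\varepsilon)$ works as follows. If $\|\nabla F_i(y)-c_i\|>(1+L)\varepsilon$, client $i$ raises a one-bit overflow flag. Otherwise it quantizes each coordinate of $\nabla F_i(y)-c_i$ uniformly on $[-(1+L)\varepsilon,(1+L)\varepsilon]$. With length

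$$\ell(D)=1+m\big\lceil D+\log_2\big((1+L)D\sqrt m\big)\big\rceil,\tag{5}$$

the server recovers $\nabla F_i(y)$ to within $\rho_D\varepsilon$ whenever there is no overflow.

The server stores a point $w$, which is always its output, together with vectors $g_i$ and a number $\varepsilon$. Initially $w=w_0$ and $\varepsilon=\infty$. It maintains

$$\|\nabla F(w)\|\le\varepsilon,\qquad\|g_i-\nabla F_i(w)\|\le\varepsilon.\tag{6}$$

**Algorithm 2.** For stages $j=1,2,\dots$:

1. **Fallback.** If $\varepsilon>2^{-j}$, run gradient descent from $w_0$ with step $1/L$, uploading each local gradient to within $2^{-j}/4$. Stop when the aggregated estimate has norm at most $\frac34 2^{-j}$. Store the final point and estimates, and set $\varepsilon=2^{-j}$.
2. For levels $D=j,j-1,\dots,1$:
   - **Probing.** Run $\mathrm{Send}_D(y,\{g_i\},\varepsilon)$ at $y=w,\,w+\varepsilon e_1,\dots,w+\varepsilon e_m$. Replace each $g_i$ by the new estimate at $w$. Form the forward-difference matrices $J_i$, and put $J=\sum_ip_iJ_i$.
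   - **Newton steps.** Repeat the following until a step is rejected. Put $d=-J^{-1}\sum_ip_ig_i$, and reject if $J$ is singular or $\|d\|>D\varepsilon$. Otherwise put $\varepsilon^+=2^{-D}\varepsilon$ and obtain estimates $g_i^+$ from $\mathrm{Send}_D(w+d,\{g_i+J_id\},\varepsilon^+)$. Reject if there is an overflow or $\|\sum_ip_ig_i^+\|>\varepsilon^+/2$. Otherwise accept and store $(w+d,\{g_i^+\},\varepsilon^+)$.
   - End the stage as soon as it contains $j^3$ accepted steps in total.

In Step 1, a gradient of unknown size takes finitely many uploads. For $t=1,2,\dots$, the clients report with one bit whether its norm is at most $2^t$, until all say yes. They then quantize it uniformly.

The sequence of uploads in Algorithm 2 is deterministic. The channel affects only their durations.

**Lemma 2.** *Let the losses be as in Theorem 2. Let $\ell_k$ be the length of upload $k$, let $n_k=\ell_1+\dots+\ell_k$, and let $\hat w_k$ be the output after $k$ uploads. Then*

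$$\ell_k\to\infty,\qquad\ell_{k+1}=o(n_k),\qquad\|\nabla F(\hat w_k)\|\le2^{-(1-o(1))n_k/m}.$$

*Proof:* See Appendix B.2. ∎

### 4.2 Structure of the Optimal Allocation

**Proposition 1 (Shadowing).** *Consider the FDMA model (1).*

*(a) Fix $W_i>0$ and let $B_i$ be real. The goodput $B_i(1-q_i)$ has a unique maximizer. The TO probability at that maximizer is strictly decreasing in the median SNR $\omega_i/W_i$.*

*(b) There is $S<\infty$, depending only on $\tau$, $\sigma$ and $\max_i\omega_i$, such that imposing $mB_i\le S$ leaves $\Psi$ unchanged. Hence Corollary 1 also holds for FDMA with unrestricted packet lengths.*

*Proof:* Write $mB_i=\tau W_i\log_2(1+\omega_ie^{\sigma z}/W_i)$, so that $q_i=\Pr\{Z<z\}$. Let $h$ be the standard normal hazard rate, which increases strictly from $0$ to $\infty$. Then

$$\frac{d}{dz}\ln\big[B_i(1-q_i)\big]=\sigma f\Big(\frac{\omega_ie^{\sigma z}}{W_i}\Big)-h(z),\qquad f(x)=\frac{x}{(1+x)\ln(1+x)}.$$

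The function $f$ decreases strictly from $1$ to $0$. So the derivative has exactly one zero $z^*$, and $z^*$ decreases strictly in $\omega_i/W_i$. This proves (a).

Since $z^*<h^{-1}(\sigma)$, the maximizing packet length is at most $\tau\omega_ie^{\sigma h^{-1}(\sigma)}/\ln2$. Beyond that length, both $B_i(1-q_i)$ and $(1-4^{-\alpha_iB_i})/B_i$ are nonincreasing in $B_i$. Term $i$ of (3) is an increasing function of their product. This proves (b). ∎

**Proposition 2 (Closed forms).**

*(a) With one fixed action, $\Lambda=\min_i\big(-\ln\mathbb Ee^{-\theta s_i}\big)$.*

*(b) If each client sends at most one packet per round, and every nonempty packet has TO probability at least $q_0$, then $\Lambda\le\ln(1/q_0)$.*

*(c) Suppose the server selects any $K$ clients per round. Each sends $B$ bits per parameter and suffers TO independently with probability $q$. Then*

$$\Lambda=\min\Big\{-\ln\big(q+(1-q)4^{-B}\big),\ -K\ln\big(q+(1-q)4^{-B/N}\big)\Big\}.\tag{7}$$

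*Proof:* The function $\psi(\cdot,u)$ is concave, so its minimum is at a vertex. This gives (a). Evaluating $\Psi$ at a vertex gives (b).

For (c), let $\phi(x)=-\ln(q+(1-q)4^{-xB})$. It is concave and nondecreasing, with $\phi(0)=0$. On the part of $\Delta$ where $\alpha_1\ge\dots\ge\alpha_N$, we have $\Psi(\alpha)=\sum_{i\le K}\phi(\alpha_i)$, which is concave. The vertices of this set are the uniform distributions on the first $k$ clients, where $\Psi=\min(k,K)\phi(1/k)$. This value is nondecreasing for $k\le K$ and nonincreasing for $k\ge K$. Its minimum is therefore at $k=1$ or $k=N$. ∎

By (b), a preset TO target limits the exponent however much power and bandwidth are available.

Next consider FDMA with finitely many client classes. Class $j$ has parameter $\omega_j$ and a fixed share $f_j>0$ of the clients, and $W_{\rm total}=N\bar W$. Let $\Gamma_j(W)=\max_BB(1-q_j(W,B))$ be its goodput, and let $\bar\Gamma_j$ be the concave envelope of $\Gamma_j$ on $[0,\infty)$. Define

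$$R^*=\max_{\sum_jf_jW_j\le\bar W}\ \min_j\bar\Gamma_j(W_j),\qquad \Lambda_j^\infty=\lim_{W\to\infty}\max_B\ -\ln\big(q_j+(1-q_j)4^{-B}\big).$$

**Proposition 3 (Many clients).** *With $m$, $\tau$, $\sigma$, $\bar W$ and the classes fixed,*

$$\lim_{N\to\infty}\Lambda=\min\big\{R^*\ln4,\ \min_j\Lambda_j^\infty\big\}.$$

*Proof:* See Appendix D. ∎

A large cell thus has two bottlenecks. One is the goodput that can be guaranteed to all clients. The other is the exponent of the weakest client when it has unlimited bandwidth.

## 5 Numerical results

We evaluate the formulas at $N=100$, $K=10$ and $q=0.1$, values used in [1]. No training simulation is involved.

Sampling $K$ distinct clients uniformly at random is a single action. By Proposition 2(a), the best exponent under this sampling is

$$-\ln\Big(1-\frac KN(1-q)(1-4^{-B})\Big).$$

Backlog-driven selection attains (7) with the same packets.

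| Bits per parameter $B$ | Best exponent with random sampling | Optimal exponent (7) | Ratio |
|---|---|---|---|
| 2 | 0.088 | 0.249 | 2.8 |
| 5 | 0.094 | 0.622 | 6.6 |
| 10 | 0.094 | 1.239 | 13.1 |

Under random sampling, additional bits soon stop helping. The mean squared error is then dominated by runs in which one client is rarely heard.

## 6 Conclusion

For generic smooth losses with superlinear growth, the optimal mean-square convergence exponent of FL over a memoryless digital uplink is the min–max value (2). It is attained by predicting local gradients at the server and allocating resources according to backlog.

The schemes establish limits and are not tuned for practice. Algorithm 2 stores $N$ matrices of size $m\times m$ and can have a long start-up. The scheme of Theorem 3 uses exponentially large codebooks. We have not determined the worst-case exponent outside the regime of Theorem 3, nor treated shadowing that is correlated over time.

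# Appendices

## A Proof of Theorem 1

Fix $\alpha\in\Delta$. Let $b_i$ be the number of bits delivered by client $i$ in $M$ rounds. For $t>0$, define the event

$$\mathcal G_{M,t}=\big\{\|\nabla F^v(w_M)\|\ge t\,2^{-b_i/m}\text{ for all }i\big\}.$$

On this event, $\|\nabla F^v(w_M)\|^2\ge t^2e^{-\theta\min_ib_i}\ge t^2e^{-\theta\langle\alpha,b\rangle}$.

**Change of measure.** Define a second uplink by

$$\tilde P_u(s)=P_u(s)\,e^{-\theta\langle\alpha,s\rangle+\psi(\alpha,u)}.$$

Let $\tilde{\mathbb P}_v$ be the law of the same algorithm on this uplink, and let $u_r$ be the action in round $r$. Multiplying the likelihood ratios over the rounds gives, for each fixed $v$,

$$\mathbb E\|\nabla F^v(w_M)\|^2\ge t^2\,\tilde{\mathbb E}_v\big[e^{-\sum_r\psi(\alpha,u_r)}\mathbf 1_{\mathcal G_{M,t}}\big]\ge t^2e^{-M\Psi(\alpha)}\,\tilde{\mathbb P}_v(\mathcal G_{M,t}).\tag{8}$$

**Counting.** Generate the vector $s$ in round $r$ of the second uplink from $u_r$ and an independent uniform variable. Fix these uniform variables, all randomness of the algorithm, and all $v_j$ with $j\ne i$. The server's entire run is then determined by the concatenated string $y$ that it receives from client $i$.

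As $v_i$ varies, these strings form a prefix-free set. Indeed, suppose one string is a prefix of another. By induction on the round, the two runs have the same action, the same $s$ and the same received bits. So the strings are equal. This argument also applies when clients know $s$ before encoding. Kraft's inequality now gives $\sum_y2^{-|y|}\le1$.

For a given $y$, the $i$-th inequality of $\mathcal G_{M,t}$ fails only if $p_iv_i$ lies within $t2^{-|y|/m}$ of the fixed point $\nabla F(w_M)-\sum_{j\ne i}p_jv_j$. Let the $v_i$ be independent and uniform on the ball of radius $G$. Summing the volumes over $y$, and then over $i$, yields

$$\mathbb E_v\,\tilde{\mathbb P}_v(\mathcal G_{M,t}^c)\le N\Big(\frac{t}{p_{\min}G}\Big)^m.\tag{9}$$

For (b), take $t=(2N)^{-1/m}p_{\min}G$ in (8) and (9), and optimize over $\alpha$.

For (a), take $t=M^{-2}$. Then (9) is summable in $M$, so $\tilde{\mathbb P}_v(\mathcal G_{M,M^{-2}})\to1$ for almost every $v$ in the product of balls. By (8), the exponent at such $v$ is at most $\Psi(\alpha)$. Finally, let $G$ run through the positive integers and let $\alpha$ run through a minimizing sequence. ∎

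## B Proof of Theorem 2

### B.1 Proof of Lemma 1

Let $H$ denote entropy in nats, and define

$$\Phi_t(x)=\frac1{\eta_t}\ln\sum_ie^{\eta_tx_i}=\max_{\beta\in\Delta}\Big\{\langle\beta,x\rangle+\frac{H(\beta)}{\eta_t}\Big\}.$$

Put $d_t=\sqrt{\ell+t+1}-\sqrt{\ell+t}$. The second expression gives $\Phi_{t+1}\le\Phi_t+Sd_t\ln N$. Since $0\le s_i\le S$, Hoeffding's lemma gives

$$\Phi_t(x-s)-\Phi_t(x)=\frac1{\eta_t}\ln\sum_i\alpha_ie^{-\eta_ts_i}\le-\langle\alpha,s\rangle+\frac{\eta_tS^2}8.$$

The chosen action satisfies $\psi(\alpha,u)\ge\Lambda-\theta\eta_tS^2/8$. Also $\eta_tS^2/4\le Sd_t$. Writing $x_t$ for the backlog after $t$ rounds, we obtain

$$\mathbb E\big[e^{\theta\Phi_{t+1}(x_{t+1})}\mid\text{past}\big]\le e^{\theta\Phi_t(x_t)-\Lambda+\theta cd_t}\qquad\text{for }t<T.$$

Hence $\exp\{\theta\Phi_t(x_t)+\Lambda t-\theta c\sqrt{\ell+t}\}$, stopped at $T$, is a supermartingale. Its initial value is at most $e^{\theta\ell}$. For $t\le T$, we have $\Phi_t(x_t)\ge\max_ix_{t,i}>-S$. With $T'=\min(T,t)$, it follows that

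$$\mathbb E\exp\big\{\Lambda T'-\theta c\sqrt{\ell+T'}\big\}\le e^{\theta(\ell+S)}.$$

Use $c\sqrt{\ell+T'}\le\xi(\ell+T')+c^2/(4\xi)$ and let $t\to\infty$. Monotone convergence gives (4). ∎

### B.2 Proof of Lemma 2

**Step 1: the invariant and boundedness.** Consider a fallback step with aggregated estimate $g$ that does not trigger the stopping rule. Then $\|g-\nabla F\|\le\|g\|/3$, so smoothness shows that $F$ decreases by at least $\|g\|^2/(6L)$. The fallback therefore ends after finitely many steps, inside the compact set $\{F\le F(w_0)\}$, and establishes (6).

By (6) and the Lipschitz condition, probing never overflows. Probing and accepted steps preserve (6), because $\rho_D\le1/2$.

An accepted step in stage $j$ has length at most $j\varepsilon$ and at least halves $\varepsilon$. The total length of these steps in stage $j$ is thus at most $j2^{1-j}$. This is summable in $j$, so $w$ stays in a compact set $\mathcal K$.

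Regular stationary points are isolated, so $\mathcal K$ contains finitely many. At such a point $w^*$, let $H_i$ be the derivative of $\nabla F_i$, and let $\bar H=\sum_ip_iH_i$. Choose $A\ge1$ with $\|\bar H^{-1}\|\le A$ at all these points.

Near $w^*$, we have $\|\nabla F(w)\|\ge\|w-w^*\|/(2A)$. Outside these neighborhoods, $\|\nabla F\|$ is bounded away from zero on $\mathcal K$. So for large $j$, the stored point in Step 2 always lies within $2A\varepsilon$ of some $w^*$. Since it moves by at most $j2^{1-j}$, the same $w^*$ serves throughout Step 2 of that stage.

**Step 2: each large fixed level eventually has no rejection.** Fix $D\ge56A\sqrt m$. Every point queried at this level lies within $(2A+D)\varepsilon$ of $w^*$, where $\varepsilon\le2^{-j}$ is the current value. By differentiability at $w^*$, for all large $j$ every such point $y$ satisfies

$$\|\nabla F_i(y)-\nabla F_i(w^*)-H_i(y-w^*)\|\le\rho_D\varepsilon/2.\tag{10}$$

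Each column of $J_i$ involves two quantization errors and two errors of the form (10). Therefore

$$\|J_i-H_i\|\le3\sqrt m\,\rho_D\le\frac1{2A}.$$

So $J$ is invertible with $\|J^{-1}\|\le2A$, and $\|d\|\le4A\varepsilon\le D\varepsilon$.

After probing, and after every accepted step at this level, $\|g_i-\nabla F_i(w)\|\le\rho_D\varepsilon$. Using (10) at $w$ and at $w+d$ gives

$$\|\nabla F_i(w+d)-g_i-J_id\|\le(2+12A\sqrt m)\rho_D\varepsilon\le\varepsilon^+/4.\tag{11}$$

Thus there is no overflow. Since $\sum_ip_i(g_i+J_id)=0$, averaging (11) gives $\|\nabla F(w+d)\|\le\varepsilon^+/4$. Hence

$$\Big\|\sum_ip_ig_i^+\Big\|\le\frac{\varepsilon^+}4+\rho_D\varepsilon^+\le\frac{\varepsilon^+}2,$$

and the step is accepted.

**Step 3: counting bits.** By Step 2, every sufficiently late stage $j$ completes $j^3$ accepted steps, and the lowest level it uses tends to infinity with $j$. Such a stage ends with $\varepsilon\le2^{-j-1}$, so the fallback is used only finitely often. It follows that $\ell_k\to\infty$.

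Suppose upload $k$ belongs to stage $j$. The accepted steps of earlier stages give $n_k=\Omega(j^4)$, whereas $\ell_{k+1}=O(j)$.

A late stage $j$ contains at most $j(m+2)$ probing or rejected uploads, each of length $O(j)$. All uploads other than accepted steps therefore contribute $O(j^3)=o(n_k)$ bits up to that time.

An accepted step at level $D$ divides $\varepsilon$ by $2^D$. By (5), it costs $mD(1+o(1))$ bits as $D\to\infty$. So $\log_2(1/\varepsilon)\ge(1-o(1))n_k/m$, and (6) completes the proof. ∎

### B.3 Proof of the convergence exponent

Let $T_1,T_2,\dots$ be the upload durations, which are independent. If exactly $k$ uploads are complete after $M$ rounds, then $k\le M$, $n_k\le SM$, and $T_1+\dots+T_{k+1}>M$.

Fix $0<\xi<\Lambda/\theta$, and put $\lambda=\Lambda-\theta\xi$ and $C_\xi=S+c^2/(4\xi)$. Markov's inequality and Lemma 1 give

$$\mathbb E\|\nabla F(w_M)\|^2\le e^{-\lambda M}\sum_{k\le M:\ n_k\le SM}\|\nabla F(\hat w_k)\|^2\,e^{\theta[(1+\xi)n_{k+1}+(k+1)C_\xi]}.$$

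By Lemma 2, $k=o(n_k)$, $n_{k+1}=(1+o(1))n_k$, and $\|\nabla F(\hat w_k)\|^2\le e^{-\theta(1-o(1))n_k}$. Each summand is therefore at most $Ce^{2\theta\xi n_k}$, with $C$ independent of $k$ and $M$. Thus

$$\mathbb E\|\nabla F(w_M)\|^2\le C(M+1)\,e^{-(\Lambda-\theta\xi-2\theta\xi S)M}.$$

The algorithms do not depend on $\xi$, so we may let $\xi\downarrow0$. ∎

## C Proof of Theorem 3

All uploads use Algorithm 1 and have length $\ell=\lfloor\delta/(2\kappa\theta)\rfloor$, which tends to infinity with $m$. Put

$$\ell''=\lceil\sqrt\ell\rceil,\qquad\ell'=\ell-\ell'',\qquad h=1/(2^{\ell''}-1).$$

Let $\zeta$ be the maximum of $2^{\ell'}$ independent standard normal variables. Define $\nu=\mathbb E\zeta$, $m'=m-1+\mathbb E\zeta^2$ and $a=\nu^2/m'$. We use the standard facts that $\operatorname{Var}\zeta\le1$, that $\nu^2\le2\ell'\ln2$, and that $\nu^2/(2\ell'\ln2)\to1$ [19]. For large $m$, they imply

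$$(1-\delta)\theta\ell\le a\le\frac\delta{2\kappa},\qquad a\ge\frac\delta{4\kappa},\qquad h\le\frac{\delta a}8.\tag{12}$$

**The algorithm.** The server holds $w$, vectors $g_i$, and bounds $R_i\ge\|x_i\|$, where $x_i=\nabla F_i(w)-g_i$. Initially $w=w_0$, $g_i=0$ and $R_i=G$.

For each upload, the server gives every client a fresh independent codebook of $2^{\ell'}$ standard Gaussian vectors. Client $i$ sends:

- the index of the codeword $U_i$ with the largest inner product with $x_i$ (with a fixed unit vector if $x_i=0$);
- an independent, unbiased random rounding $r_i$ of $\|x_i\|$ to an adjacent point of the grid $\{0,hR_i,\dots,R_i\}$.

The vector $z_i=(\nu/m')r_iU_i$ satisfies

$$\mathbb Ez_i=ax_i,\qquad\mathbb E\|z_i\|^2=a\,\mathbb Er_i^2\le a\big(\|x_i\|^2+h^2R_i^2/4\big).\tag{13}$$

With $\gamma=a/\mu$, the server sets

$$d=-\gamma\sum_ip_i(g_i+z_i/a),\qquad w^+=w+d,\qquad g_i^+=g_i+z_i,$$

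$$R_i^+=r_i+hR_i+\|z_i\|+L\|d\|.$$

The triangle inequality gives $R_i^+\ge\|x_i^+\|$.

**Contraction per upload.** In this part, expectations are conditional on the current state. Put $y_i=\|x_i\|^2+hR_i^2$ and $Y=\sum_ip_i^2y_i$. By (13) and independence across clients,

$$\mathbb Ed=-\gamma\nabla F(w),\qquad\mathbb E\|d\|^2\le\gamma^2\big(\|\nabla F(w)\|^2+Y/a\big).\tag{14}$$

Young's inequality and (13) also give

$$\mathbb E\|x_i^+\|^2\le(1+\delta a)\Big[(1-a)\|x_i\|^2+\frac{ah^2R_i^2}4\Big]+\Big(1+\frac1{\delta a}\Big)L^2\mathbb E\|d\|^2,$$

$$\mathbb E(R_i^+)^2\le8\|x_i\|^2+6h^2R_i^2+4L^2\mathbb E\|d\|^2.$$

By (12), these combine to

$$\mathbb Ey_i^+\le(1-a+2\delta a)y_i+\frac{2L^2}{\delta a}\mathbb E\|d\|^2.$$

The hypothesis on the weights and (12) imply $2\kappa^2\sum_ip_i^2\le\delta^2a$. Together with (14), this yields

$$\mathbb EY^+\le(1-a+3\delta a)Y+\delta a^2\|\nabla F(w)\|^2.$$

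Let $V=F(w)-F^*+c_0Y$, where $c_0=L\gamma^2/(2\delta a^2)=\kappa/(2\delta\mu)$. Smoothness and (14) give

$$\mathbb EV^+\le F(w)-F^*-\gamma(1-L\gamma)\|\nabla F(w)\|^2+c_0(1-a+4\delta a)Y.$$

Since $L\gamma\le1/2$, the Polyak–Łojasiewicz inequality and (12) imply

$$\mathbb EV^+\le\big(1-(1-4\delta)a\big)V\le e^{-\beta}V,\qquad\beta=(1-5\delta)\theta\ell.$$

Initially, $V_0\le G^2/(2\mu)+2c_0G^2\sum_ip_i^2\le0.51\,G^2/\mu$.

**From uploads to rounds.** By Jensen's inequality, $\Lambda/\theta$ is nondecreasing in $m$ for a fixed uplink. Let $C_1>0$ be its value at $m=1$, and take $\xi=\delta\min(1,C_1)$ in Lemma 1. For large $m$,

$$\mathbb Ee^{(1-\delta)\Lambda T}\le e^{(1+2\delta)\theta\ell}.$$

Apply Jensen's inequality with the power $(1-5\delta)/(1+2\delta)$. This gives $\mathbb Ee^{\lambda T}\le e^\beta$ for $\lambda=(1-8\delta)\Lambda$.

Thus $\exp\{\lambda(T_1+\dots+T_k)-\beta k\}$ is a supermartingale. Let $k(M)$ be the number of uploads completed by round $M$. Stopping at the bounded time $k(M)+1$ gives $\mathbb Ee^{-\beta k(M)}\le e^{\beta-\lambda M}$.

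The durations are independent of the message contents, and $\|\nabla F(w)\|^2\le2LV$. Since $\beta\le0.05$,

$$\mathbb E\|\nabla F(w_M)\|^2\le2LV_0e^{\beta-\lambda M}\le2\kappa G^2e^{-\lambda M}.\qquad∎$$

## D Proof of Proposition 3

By Proposition 1(b), we may restrict $B$ to a finite set that does not depend on $N$. Each $\Gamma_j$ is then bounded and continuous with $\Gamma_j(0)=0$, and so is $\bar\Gamma_j$.

**Upper bound.** A vertex $\alpha$ in class $j$ gives $\Lambda\le\Lambda_j^\infty$. Next, spread mass $\beta_j$ uniformly over class $j$. Jensen's inequality gives

$$\Psi(\alpha)\le\ln4\cdot\max_{\sum_jf_jW_j\le\bar W}\ \sum_j\beta_j\bar\Gamma_j(W_j),$$

where $W_j$ stands for the average bandwidth in class $j$. The objective is linear in $\beta$ and concave in the $W_j$. By the minimax theorem, the minimum of the right side over $\beta$ is $R^*\ln4$.

**Lower bound.** Fix $\epsilon\in(0,1/2)$ and any $\alpha\in\Delta$. All $o(1)$ terms below are uniform in $\alpha$.

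Call client $i$ *heavy* if $\alpha_i>N^{-1/2}$. Give each heavy client bandwidth $N^{1/4}\bar W$ and the packet length that is best at $\alpha_i=1$. This uses at most $N^{3/4}\bar W$ in total. By concavity in $\alpha_i$, a heavy client of class $j$ contributes at least $\alpha_i(\Lambda_j^\infty-o(1))$ to (3).

Any other client of class $j$, with bandwidth $W_i$ and a goodput-maximizing packet, contributes at least

$$(1-q_i)(1-4^{-\alpha_iB_i})\ge(1-o(1))\,\alpha_i\Gamma_j(W_i)\ln4.$$

Scale an allocation attaining $R^*$ by $1-\epsilon$. By the definition of the concave envelope, there are finitely supported random bandwidths $\hat W_j$ with

$$\sum_jf_j\,\mathbb E\hat W_j\le(1-\epsilon)\bar W,\qquad\mathbb E\,\Gamma_j(\hat W_j)\ge(1-2\epsilon)R^*.$$

Draw the bandwidths of the non-heavy clients independently from these laws. With probability tending to one, the total bandwidth constraint holds. Their $\alpha$-weighted goodput has variance $O(N^{-1/2})$, so it is within $o(1)$ of its mean with probability tending to one.

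Some feasible allocation therefore gives

$$\Psi(\alpha)\ge\min\big\{(1-2\epsilon)R^*\ln4,\ \min_j\Lambda_j^\infty\big\}-o(1).$$

Minimize over $\alpha$, let $N\to\infty$, and then let $\epsilon\downarrow0$. ∎
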